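# On the changes of a Lévy density that admit exact black-box sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose we can draw independent copies of a nonnegative infinitely divisible (i.d.) random variable whose Lévy density $\varphi$ is unknown and has infinite integral. We ask for which bounded functions $w\ge0$ a single algorithm, valid for all $\varphi$ in a nonparametric class, turns finitely many copies into an exact sample of the i.d. law with Lévy density $w\varphi$. With the copies alone, this is possible if and only if $w$ is a finite sum of terms $e^{-bt}$ with $b\ge0$. If jumps can also be drawn from the density $u\varphi$, where $u$ is a known weight that vanishes at $0$ more slowly than $t$, the exact condition is $n-Ct\le w\le n+Cu$ for some integer $n$. If instead $\varphi$ lies under a known positive continuous envelope and can be evaluated at any point, a constant $w$ must still be an integer. Consequently, no algorithm samples all such laws from evaluations of $\varphi$ alone. For integer-valued laws, in contrast, every bounded positive $w$ is possible.

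*Keywords:* infinitely divisible; exact sampling; exponential tilting; convolution root; Bernoulli factory

2020 Mathematics Subject Classification: Primary 60E07; Secondary 65C10, 60G55

## 1. Introduction

Many exact samplers for nonnegative infinitely divisible (i.d.) random variables are built from other exact samplers. Given a generator for the Lévy density $\varphi$, adding $n$ outputs yields one for $n\varphi$, and accepting an output $Y$ with probability $e^{-bY}$ yields one for $e^{-bt}\varphi(t)$. Neither operation requires any knowledge of $\varphi$.

Removing Lévy mass in any other way is harder. Chi [2, Section 2.2] remarked that no general method is apparent, even when the mass to be removed is finite. He then showed that, for an explicitly specified $\varphi$, a generator for $\varphi$ yields one for its truncation to $(0,r]$, and more generally for
$$[1+O(t)]\varphi(t)+\chi(t),\qquad \chi\ge0\text{ integrable}.\tag{1.1}$$
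Truncated Lévy densities were treated further in [3, 4], and the first passage sampler of [7] covers the densities of the form $[1+O(t)]ct^{-1-\alpha}$. Grabchak [8] removes an arbitrary finite measure, but his acceptance test evaluates the probability densities of both laws. All of these results are sufficient conditions. To our knowledge, it has not been asked which changes of the Lévy density are possible at all.

We study this question for a change $\varphi\mapsto w\varphi$ with $w$ known and bounded. The algorithm has unlimited computing power and need only stop almost surely. It must, however, be correct for every $\varphi$ in a class defined by a size constraint, with no smoothness or monotonicity assumed. Our negative results concern such algorithms. They do not exclude samplers designed for a particular density or for a regular family.

The starting point is that a sum of rationally independent jumps determines its terms. An algorithm cannot tell from finitely many inputs whether $\varphi$ is spread out or concentrated near a large set of such jumps. We deduce in Section 3 that an algorithm which receives only random samples can do nothing but add some of them, and that the unseen jumps inside the selected samples must form a Poisson process with intensity $w\varphi$.

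Two characterizations follow. In Section 4, with only the generator available, $w$ must be a finite sum of terms $e^{-bt}$, so the two operations above and their combinations are all there is. In Section 5, the algorithm may also draw jumps from a weighted density $u\varphi$. Then $w$ is possible exactly when $n-Ct\le w\le n+Cu$ for an integer $n$. In this model, therefore, (1.1) is necessary as well as sufficient, up to taking $n$ copies.

In Section 6, $\varphi$ lies under a known envelope and can be evaluated. By a different argument, we obtain a necessary condition which shows that convolution roots remain impossible. It follows that the working hypothesis of [2], namely a sampler for the law conditioned on $(0,r]$, cannot in general be obtained from evaluations of $\varphi$. Finally, Section 7 shows that these obstructions disappear for integer-valued laws and positive $w$.

Our setting is that of Bernoulli factories [10, 13]. From that literature we take the principle that a finite run is constrained by every input that could have produced it. Yan et al. [16] use this principle to show that an exact sampler for an integer power of an unknown probability mass function must have seen its output repeatedly. Data thinning [6] is also related. There a single observation must be split without loss of information, whereas we allow arbitrarily many observations, any of which may be discarded.

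## 2. Preliminaries

### 2.1. Notation

A Lévy density is a Borel function $\varphi\ge0$ on $(0,\infty)$ with $\int(1\wedge t)\varphi<\infty$. We write $\mathrm{PP}(\varphi)$ for the law of the Poisson process with intensity $\varphi$, and $\mathrm{ID}(\varphi)$ for the law of the sum of its points. The same notation is used for measures. If $\int\varphi=\infty$, then $\mathrm{ID}(\varphi)$ is absolutely continuous and charges every interval $(0,x)$ [15, Theorems 24.10 and 27.7]. If $Y\sim\mathrm{ID}(\varphi)$ and $b\ge0$, then
$$\mathrm{ID}(e^{-bt}\varphi)(dx)=e^{-bx}\,\mathrm P\{Y\in dx\}/\mathrm Ee^{-bY}.\tag{2.1}$$
We use the Mecke formula [12, Theorem 4.4]: for $\Pi\sim\mathrm{PP}(\mu)$ and $H\ge0$,
$$\mathrm E\sum_{x_1,\dots,x_k\in\Pi\text{ distinct}}H(x,\Pi)=\int\mathrm EH\Big(x,\Pi+\sum_j\delta_{x_j}\Big)\,\mu^{\otimes k}(dx).$$

### 2.2. Samplers

A *multiplier* is a bounded Borel function $w\ge0$ on $(0,\infty)$, with supremum $\|w\|$. A *weight* is a continuous nondecreasing function $u>0$ on $(0,\infty)$ such that $u(t)\to0$ and $u(t)/t\to\infty$ as $t\to0$. Let
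$$\mathcal F_u=\Big\{\varphi\ge0:\ \int\varphi=\infty,\ \int u\varphi=1\Big\}.$$
This is a class of Lévy densities. Since $1/u$ is unbounded, it is nonempty and has strictly positive members. Every Lévy density with infinite integral belongs to some $\mathcal F_u$: take $u$ proportional to $\sum_j\min(t,t_j)$, with $t_j\to0$ fast enough.

A *sampler of type B* has a private variable $\xi\sim\mathrm{Unif}(0,1)$. In round $i$ it receives $Y_i\sim\mathrm{ID}(\varphi)$ and a jump $T_i$ with density $u\varphi$. All these variables are independent. At a stopping time $N$ it outputs $Z$. The stopping rule and the output are Borel functions of $\xi$ and the inputs received so far. They may depend on $u$ and $w$, but not on $\varphi$. A sampler is of *type A* if it ignores the $T_i$.

The sampler *realizes* $w$ on $\mathcal F_u$ if, for every $\varphi\in\mathcal F_u$, we have $N<\infty$ a.s. and $Z\sim\mathrm{ID}(w\varphi)$.

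### 2.3. Continuity in total variation

**Lemma 2.1.** *Let $\varphi$ and $\psi_j$ be Lévy densities with $\int\varphi=\infty$ and $\int(1\wedge t)|\psi_j-\varphi|\to0$, and let $s_j\to0$. Then $\mathrm{ID}(\psi_j)*\delta_{s_j}\to\mathrm{ID}(\varphi)$ in total variation.*

*Proof.* Fix $\delta>0$. The intensities converge in $L^1(\delta,\infty)$, so the sums of the jumps above $\delta$ converge in total variation. Their limit law consists of an atom of mass $\exp(-\int_\delta^\infty\varphi)$ and a part with a density $f$. The sums of the other jumps, shifted by $s_j$, converge weakly. Since translation is continuous in $L^1$, the convolutions of their laws with $f$ converge in $L^1$. Hence the upper limit of the total variation distance is at most $\exp(-\int_\delta^\infty\varphi)$. Let $\delta\to0$. ∎

## 3. The structure of a sampler

### 3.1. Main result

Represent $Y_i$ as the sum of the points of $\Pi_i\sim\mathrm{PP}(\varphi)$, where the $\Pi_i$, the $T_i$ and $\xi$ are independent. The sampler does not see $\Pi_i$.

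**Theorem 3.1.** *Suppose a sampler of type B realizes $w$ on $\mathcal F_u$, and run it on $\varphi\in\mathcal F_u$. There are sets $I,J\subset\{1,\dots,N\}$, determined by $\xi$ and the inputs, such that*
$$Z=\sum_{i\in I}Y_i+\sum_{j\in J}T_j\ \text{ a.s.},\qquad M:=\sum_{i\in I}\Pi_i+\sum_{j\in J}\delta_{T_j}\sim\mathrm{PP}(w\varphi).$$
*Moreover, $|I|$ is a.s. equal to the constant $n=\lim_{\varepsilon\to0}\int_\varepsilon^\infty w\varphi\big/\int_\varepsilon^\infty\varphi$. In particular, this limit exists and is an integer.*

### 3.2. Atomic inputs

For $x\in(0,\infty)^m$ with distinct coordinates, let
$$\nu_x=\sum_{j=1}^m\frac{\delta_{x_j}}{m\,u(x_j)}.$$
Under $\mathrm P_x$, run the sampler with $\Pi_i\sim\mathrm{PP}(\nu_x)$ and with $T_i$ uniform on $\{x_1,\dots,x_m\}$. The sampler is not assumed to be correct, or even to stop, on these inputs. Let $D_k$ be the event that $N\le k$, that $\Pi_1,\dots,\Pi_k$ are nonempty, and that no $x_j$ occurs twice among the points of $\Pi_1,T_1,\dots,\Pi_k,T_k$.

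**Lemma 3.1.** *For all $k,m$ and Lebesgue-a.e. $x$, we have $\mathrm P_x\{D_k,\,Z\in\cdot\}\le\mathrm{ID}(w\nu_x)$.*

*Proof.* For $y\in(0,\infty)^{2k}$, let $Q_k(y,\cdot)$ be the subprobability law of $Z$ on $\{N\le k\}$ when the first $k$ rounds supply $y$. A *pattern* $p$ assigns a nonempty set of indices in $\{1,\dots,m\}$ to each of $\Pi_1,\dots,\Pi_k$ and one index to each of $T_1,\dots,T_k$, with no index used twice. Under $\mathrm P_x$, the pattern $p$ produces the input $L_px$, where $L_p$ is a linear map onto $\mathbb R^{2k}$. Thus
$$\mathrm P_x\{D_k,\,Z\in\cdot\}=\sum_p\mathrm P_x(p)\,Q_k(L_px,\cdot).\tag{3.1}$$

Fix $\varphi_0\in\mathcal F_u$ and, for $0<h<1$, define $\varphi_h\in\mathcal F_u$ by
$$\varphi_h=\frac{1-h^2}{mh\,u}\sum_{j=1}^m\mathbf 1_{[x_j,x_j+h]}+h^2\varphi_0 .$$
Run the sampler on $\varphi_h$. Give the index $j$ to the points and the $T_i$ that come from the $j$th summand, and no index to those from $h^2\varphi_0$. As $h\to0$, the probability of each pattern $p$ tends to $\mathrm P_x(p)$.

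Given $p$, the $2k$ inputs are independent, and for small $h$ each has a density bounded by $2/h$. A variable with law $\mathrm{ID}(h^2\varphi_0)$ exceeds $h$ with probability at most $h\int(1\wedge t)\varphi_0$. Hence, with conditional probability tending to $1$, each input is within $(m+1)h$ of the corresponding coordinate of $L_px$.

Let $f\ge0$ be continuous with compact support. If $L_px$ is a Lebesgue point of $Q_k(\cdot,f)$, the preceding bounds show that the conditional mean of $f(Z)\mathbf 1\{N\le k\}$ tends to $Q_k(L_px,f)$. If each $x_j$ is a Lebesgue point of $w$, then $\mathrm{ID}(w\varphi_h)\to\mathrm{ID}(w\nu_x)$ weakly. Since the maps $L_p$ are onto, a.e. $x$ has these properties for all $p$ and all $f$ in a countable dense family. The sampler is correct on $\varphi_h$, so letting $h\to0$ gives
$$\sum_p\mathrm P_x(p)\,Q_k(L_px,f)\le\int f\,d\,\mathrm{ID}(w\nu_x).$$
Together with (3.1), this proves the lemma. ∎

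### 3.3. Proof of Theorem 3.1

First take $m=2k$ and the pattern for which $L_p$ is the identity. The law $\mathrm{ID}(w\nu_x)$ is carried by the combinations of the $x_j$ with nonnegative integer coefficients. By Lemma 3.1 and (3.1), for a.e. $y$ the measure $Q_k(y,\cdot)$ is carried by such combinations of the coordinates of $y$.

On $\{N<\infty\}$, let $(a_i,a_i')_{i\le N}$ be the first vector of nonnegative integers, in a fixed enumeration, such that
$$Z=\sum_{i\le N}(a_iY_i+a_i'T_i).\tag{3.2}$$
Take the zero vector if there is none. Define $M=\sum_{i\le N}(a_i\Pi_i+a_i'\delta_{T_i})$. A representation (3.2) exists a.s. under $\varphi$, because the inputs have a joint density. For a.e. $x$ it also exists $\mathrm P_x$-a.s. on $D_k$, because the maps $L_p$ are onto.

For a.e. $x$ the coordinates are rationally independent, so a finite configuration on $\{x_1,\dots,x_m\}$ is determined by its sum. The sum of $M$ is $Z$. Lemma 3.1 therefore gives, for every measurable set $\Gamma$ of configurations,
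$$\mathrm P_x\{D_k,\,M\in\Gamma\}\le\mathrm{PP}(w\nu_x)(\Gamma).\tag{3.3}$$

Next we average over $x$. For small $\varepsilon>0$, let $\varphi^\varepsilon=\varphi\mathbf 1_{(\varepsilon,\infty)}/\int_\varepsilon^\infty u\varphi$, and let $x_1,\dots,x_m$ be i.i.d. with density $u\varphi^\varepsilon$. The run under $\mathrm P_x$ can be generated from uniform draws with replacement from $x_1,\dots,x_m$. Each $T_i$ is one draw. For $\Pi_i$, make a Poisson number of draws with mean $1/u(\varepsilon)$, and keep a drawn value $t$ with probability $u(\varepsilon)/u(t)$.

If the draws are replaced by i.i.d. variables with density $u\varphi^\varepsilon$, the same construction generates the run on $\varphi^\varepsilon$. The two sequences of draws can be coupled to agree until an index is repeated. The number of draws needed for $k$ rounds does not depend on $m$, so the probability of a repetition tends to $0$ as $m\to\infty$. The same argument applies to $\mathrm{PP}(w\nu_x)$. Hence (3.3) yields
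$$\mathrm P_{\varphi^\varepsilon}\{N\le k,\ Y_1,\dots,Y_k>0,\ M\in\Gamma\}\le\mathrm{PP}(w\varphi^\varepsilon)(\Gamma).\tag{3.4}$$

Now let $\Gamma$ depend only on the points above some $\delta>0$. The event in (3.4) is determined by $\xi$ and the triples $(\Pi_i|_{(\delta,\infty)},Y_i,T_i)$, $i\le k$. As $\varepsilon\to0$, these triples converge in total variation to their counterparts under $\varphi$. For $\Pi_i|_{(\delta,\infty)}$ and $T_i$ this follows from convergence in $L^1$. For the independent sum of the points in $(0,\delta]$ it is Lemma 2.1.

Letting $\varepsilon\to0$ and then $k\to\infty$, we get $\mathrm P_\varphi\{M\in\Gamma\}\le\mathrm{PP}(w\varphi)(\Gamma)$. Applying this to the complement of $\Gamma$ gives equality, so $M\sim\mathrm{PP}(w\varphi)$. This process has no multiple points, so all $a_i$ and $a_i'$ are $0$ or $1$. They define $I$ and $J$.

Finally, let $\ell(\varepsilon)=\int_\varepsilon^\infty\varphi$, which tends to $\infty$. By Chebyshev's inequality, $\Pi_i(\varepsilon,\infty)/\ell(\varepsilon)\to1$ in probability for each $i$. Hence $M(\varepsilon,\infty)/\ell(\varepsilon)\to|I|$ in probability. On the other hand, $M(\varepsilon,\infty)$ has mean $\int_\varepsilon^\infty w\varphi$ and variance at most $\|w\|\ell(\varepsilon)$. The last assertion follows. ∎

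## 4. Sampling from the generator alone

### 4.1. Main result

**Theorem 4.1.** *Let $u$ be any weight. A multiplier $w$ is realized on $\mathcal F_u$ by a sampler of type A if and only if*
$$w(t)=\sum_{i=1}^ne^{-b_it}\quad\text{a.e.}\tag{4.1}$$
*for some integer $n\ge0$ and $b_1,\dots,b_n\ge0$. In that case one sampler works for all Lévy densities.*

**Remark.** The only nonzero realizable multipliers with $w\le1$ are thus the exponential tilts. The multipliers $1/2$, $\mathbf 1\{t\le r\}$, $e^{-t^2}$ and $1/(1+t)$ are all excluded.

The proof rests on identity (4.2) below, which has the form of the expansion of power sums in monomial symmetric functions. We use a vanishing condition that appears in the theory of Frobenius $n$-homomorphisms [1], and a positivity condition that appears in Kingman's work on partition structures [11]. No result of either theory is needed.

*Proof.* For sufficiency, sample each $\mathrm{ID}(e^{-b_it}\varphi)$ by rejection, using (2.1), and add the results.

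For necessity, apply Theorem 3.1 to a strictly positive $\varphi\in\mathcal F_u$. The $T_j$ have densities and are independent of $(Z,Y_1,Y_2,\dots)$, so $J=\emptyset$ a.s. If $n=0$, then $w=0$ a.e. Let $n\ge1$, and set
$$f(y)=\sum_{i_1<\dots<i_n}\mathrm P\big\{I=\{i_1,\dots,i_n\}\,\big|\,Y_{i_1}=y_1,\dots,Y_{i_n}=y_n\big\}.$$
The set $I$ depends on the $\Pi_i$ only through their sums. Thus, with $Y=(Y_1,\dots,Y_n)$,
$$\mathrm EH(M)=\mathrm E[f(Y)H(\Pi_1+\dots+\Pi_n)],\qquad H\ge0 .$$
Take $H$ to be a sum over $k$-tuples of distinct points, and apply the Mecke formula to both sides. Since $\varphi>0$, for a.e. $x\in(0,\infty)^k$,
$$\prod_{j=1}^kw(x_j)=\sum_{c:\{1,\dots,k\}\to\{1,\dots,n\}}\mathrm Ef\Big(Y+\sum_jx_j\mathbf e_{c(j)}\Big),$$
where $\mathbf e_1,\dots,\mathbf e_n$ is the standard basis of $\mathbb R^n$.

Let $G_k(x)$ be the part of this sum in which $c$ is injective. Then $G_k$ is symmetric and nonnegative, and $G_k=0$ for $k>n$. Grouping the maps $c$ by their fibres gives
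$$\prod_{j=1}^kw(x_j)=\sum_{\{B_1,\dots,B_l\}}G_l(x_{B_1},\dots,x_{B_l})\quad\text{a.e.},\qquad x_B=\sum_{j\in B}x_j,\tag{4.2}$$
where the sum is over all partitions of $\{1,\dots,k\}$.

For $z\ge0$, let $g(t)=e^{-t}(1-e^{-zt})/t$. Its Laplace transform at $\theta$ is $\ln[1+z/(1+\theta)]$, so $\sum_{k\ge1}g^{*k}(t)/k!=ze^{-t}$. Multiply (4.2) by $\prod_jg(x_j)/k!$, integrate, and sum over $k$. All terms are nonnegative, and we obtain
$$\exp\int wg=1+\sum_{l=1}^n\frac{z^l}{l!}\int G_l(y)\,e^{-y_1-\dots-y_l}\,dy=:q(z).$$
The left side is finite, so $q$ is a polynomial. Write its complex roots, with multiplicity, as $-1-b_1,\dots,-1-b_d$. Logarithmic differentiation gives
$$\int_0^\infty w(t)e^{-(1+z)t}\,dt=\frac{q'(z)}{q(z)}=\sum_{i=1}^d\frac1{z+1+b_i},\qquad z>0 .$$
By uniqueness of Laplace transforms, $w(t)=\sum_{i\le d}e^{-b_it}$ a.e.

It remains to show that the $b_i$ are real. Define
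$$\widetilde G_l(y)=\sum_{c:\{1,\dots,l\}\to\{1,\dots,d\}\text{ injective}}\ \prod_{j=1}^le^{-b_{c(j)}y_j}.$$
Expanding $\prod_jw(x_j)$ shows that these functions also satisfy (4.2). That identity determines $G_k$ a.e. from $G_1,\dots,G_{k-1}$, so $\widetilde G_l=G_l$ a.e. by induction. By continuity, $\widetilde G_l\ge0$ everywhere. Hence, for all $t,z>0$,
$$\prod_{i=1}^d(1+ze^{-b_it})=1+\sum_{l=1}^d\frac{z^l}{l!}\widetilde G_l(t,\dots,t)\ge1 .$$
If some $b_i$ were not real, the choice $t=\pi/|\operatorname{Im}b_i|$ and $z=e^{t\operatorname{Re}b_i}$ would make the product vanish. So all $b_i$ are real. Since $w$ is bounded, they are nonnegative. ∎

### 4.2. A corollary on complexity

**Corollary 4.1.** *A sampler of type A that realizes $e^{-bt}$ on $\mathcal F_u$ satisfies $\mathrm EN\ge1/\mathrm Ee^{-bY_1}$ for every $\varphi\in\mathcal F_u$. Plain rejection attains this bound.*

*Proof.* In Theorem 3.1 we have $n=1$ and $J=\emptyset$, so $Z$ is one of $Y_1,\dots,Y_N$. Wald's identity gives $\mathrm P\{Z\le x\}\le\mathrm EN\cdot\mathrm P\{Y_1\le x\}$. Divide by $\mathrm P\{Y_1\le x\}$, use (2.1), and let $x\to0$. ∎

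The faster methods for tilted stable laws in [5, 9] therefore have no counterpart of type A.

## 5. Sampling from the generator and the jumps

### 5.1. Main result

**Theorem 5.1.** *A multiplier $w$ is realized on $\mathcal F_u$ by a sampler of type B if and only if there are an integer $n\ge0$ and a constant $C>0$ such that*
$$n-Ct\le w(t)\le n+Cu(t)\quad\text{a.e.}\tag{5.1}$$
*In that case the sampler can be chosen with $\mathrm EN$ bounded over $\mathcal F_u$.*

**Remark 5.1.** (i) The two sides of (5.1) have different orders. For $u(t)=1\wedge\sqrt t$, the multiplier $1+u$ is realizable and $1-u$ is not. Yet $1-u$ removes only the measure $u\varphi$, which has mass $1$ and from which the sampler can draw.

(ii) A multiplier is realizable for every weight $u$ if and only if $|w(t)-n|\le Ct$ a.e. for some $n$ and $C$. Sufficiency is clear. Conversely, $n$ is the essential limit of $w$ at $0$, so it does not depend on $u$. If $(w-n)_+/t$ is not essentially bounded, some Lévy density satisfies $\int(w-n)_+\varphi=\infty$. It belongs to some $\mathcal F_u$, and (5.1) fails for that $u$.

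*Proof of necessity.* For each integer $n\in[0,\|w\|]$ such that $(w-n)_+/u$ is not essentially bounded, choose a probability density whose integral against this function is infinite. Let $u\varphi$ be the average of these densities and of $u\varphi_0$, where $\varphi_0\in\mathcal F_u$ is strictly positive. Then $\varphi\in\mathcal F_u$ and $\varphi>0$. Apply Theorem 3.1 to $\varphi$, and from now on let $n=|I|$. By the choice of $\varphi$, the upper bound in (5.1) will follow from $\int(w-n)_+\varphi<\infty$.

Choose $k$, $\varepsilon>0$ and a set $I_0$ of size $n$ such that the event
$$D=\{N\le k,\ I=I_0,\ T_1,\dots,T_k>\varepsilon\}$$
has positive probability. Let $f(y)=\mathrm P\{D\mid(Y_i)_{i\in I_0}=y\}$. For a Borel set $B$, let $Y^B$ be a vector of $n$ independent variables with law $\mathrm{ID}(\varphi\mathbf 1_{B^c})$. By Lemma 2.1, there are $c\in(0,1)$ and $s_0\in(0,\varepsilon]$ such that
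$$\mathrm Ef(Y^B+s)\ge c\qquad\text{for all }B\subset(0,s_0]\text{ and }s\in[0,s_0]^n .$$

Let $B\subset(0,s_0]$ satisfy $a:=\int_B\varphi<\infty$, and put $a_w=\int_Bw\varphi$. Let $m\ge0$ be an integer with $m\sup B\le s_0$. On $D$ we have $M(B)=\sum_{i\in I_0}\Pi_i(B)$. Conditioning on the points of these $\Pi_i$ in $B$ gives
$$c\,e^{-na}\frac{(na)^m}{m!}\le\mathrm P\{D,\ M(B)=m\}\le e^{-a_w}\frac{a_w^m}{m!}.\tag{5.2}$$

With $m=0$, this says that $\int_B(w-n)\varphi\le\ln(1/c)$. Take $B=\{w>n\}\cap(\delta,s_0]$ and let $\delta\to0$. Since $\varphi$ is integrable on $(s_0,\infty)$, we get $\int(w-n)_+\varphi<\infty$, as required.

For the lower bound, assume $n\ge1$. Let $m\ge1$ and $0<\theta<c^{1/m}$. Suppose $w\le\theta n$ on a subset of $(0,s_0/m]$ of positive measure. We can choose $B$ inside it with $a>0$ arbitrarily small. Then (5.2) gives $ce^{-na}\le\theta^m$, a contradiction. Hence $w\ge nc^{1/m}$ a.e. on $(0,s_0/m]$. Taking $m=\lfloor s_0/t\rfloor$, we obtain $w(t)\ge nc^{2t/s_0}$ for a.e. $t\le s_0$. This implies the lower bound in (5.1) for large $C$. ∎

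### 5.2. A procedure for sufficiency

For explicitly specified $\varphi$, the reduction below is due to Chi [2, Propositions 4.3 and 4.4]. We need a version of his truncation step that uses no values of $\varphi$. We obtain it by summing his integral series with the exponential clocks that generate the size-biased order of the jumps (cf. [14]).

Fix $r>0$ and let $\psi=\varphi\mathbf 1_{(0,r]}$. Set
$$A=\sup_{t\le r}\frac t{u(t)},\qquad\Lambda(\tau)=\sup_{t\le r}\frac{1-e^{-\tau t}}{u(t)},\qquad K=\int_0^\infty Ae^{\Lambda(\tau)-r\tau}\,d\tau .$$
For each $\delta>0$ we have $\Lambda(\tau)\le\tau\sup_{t\le\delta}t/u(t)+1/u(\delta)$. Hence $\Lambda(\tau)=o(\tau)$ as $\tau\to\infty$, and $K<\infty$.

**Algorithm 5.1.** (*Sampling $\mathrm{ID}(\psi)$ with $\varphi$ unknown.*)

1. Draw $Y\sim\mathrm{ID}(\varphi)$. If $Y>r$, start a new iteration. Otherwise, with probability $1/(1+K)$, output $Y$ and stop.
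2. Draw $\tau$ from the density $Ae^{\Lambda(\tau)-r\tau}/K$, then $\kappa\sim\mathrm{Poisson}(\Lambda(\tau))$, and then independent jumps $T_0,\dots,T_\kappa$ with density $u\varphi$.
3. If all $T_i\le r$ and $Y+T_0>r$, then with probability
$$e^{-\tau(Y+T_0-r)}\,\frac{T_0}{Au(T_0)}\prod_{i=1}^\kappa\frac{1-e^{-\tau T_i}}{\Lambda(\tau)u(T_i)}$$
output $Y+T_0+\dots+T_\kappa$ and stop. In all other cases, start a new iteration.

*5.2.1. Justification.* Let $X$ be the sum of the points of a Poisson process with intensity $\psi$. Remove each point $t$ at an independent exponential time of rate $t$. At time $\tau$, the sum $R_\tau$ of the remaining points and the sum $W_\tau$ of the removed points are independent. Put $\psi_\tau=(1-e^{-\tau t})\psi$. By (2.1) and the compound Poisson formula, their laws are, respectively,
$$e^{\int\psi_\tau}\,e^{-\tau v}\,\mathrm P\{X\in dv\}\qquad\text{and}\qquad e^{-\int\psi_\tau}\mu_\tau,\quad\text{where }\mu_\tau=\sum_{k\ge0}\frac{\psi_\tau^{*k}}{k!}.$$
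If $X>r$, exactly one removal takes the remaining sum from above $r$ to at most $r$. If $X\le r$, none does. Apply the Mecke formula to this point and its removal time. For $f\ge0$,
$$\begin{aligned}\mathrm Ef(X)={}&\mathrm E[f(X);X\le r]\\&+\int_0^\infty\!d\tau\int\! s\psi(s)\,ds\int\!\mu_\tau(dx)\ \mathrm E\big[e^{-\tau(X+s)}f(X+s+x);\,X\le r<X+s\big].\end{aligned}\tag{5.3}$$

Now multiply the proposal densities in Algorithm 5.1 by the acceptance probability. This shows that the mean of $f(\text{output})$, on the event that a given iteration stops, is $(1+K)^{-1}$ times the right side of (5.3) with $Y$ in place of $X$. On $[0,r]$, the law of $Y$ is $p$ times the law of $X$, where $p=\exp(-\int_r^\infty\varphi)$. So each iteration stops with probability $p/(1+K)$, and the output has law $\mathrm{ID}(\psi)$.

Suppose now that (5.1) holds. If $n=0$, put $w_0=0$. Otherwise put $r=n/(2C)$ and $w_0(t)=ne^{-t/r}\mathbf 1\{t\le r\}$. Since $1-x\le e^{-x}\le1-x/2$ on $[0,1]$, there is a constant $C'$ with $0\le w-w_0\le C'u$ a.e.

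To sample $\mathrm{ID}(w_0\varphi)$, tilt the output of Algorithm 5.1 by rejection and add $n$ independent results. To sample $\mathrm{ID}((w-w_0)\varphi)$, draw a $\mathrm{Poisson}(C')$ number of jumps $T$, keep each with probability $(w-w_0)(T)/[C'u(T)]$, and add those kept. The sum of the two samples has law $\mathrm{ID}(w\varphi)$.

*5.2.2. Complexity.* Since $\int u\varphi=1$, we have $p\ge e^{-1/u(r)}$. An iteration uses on average at most $2+\mathrm E\Lambda(\tau)<\infty$ inputs. The tilting step accepts with probability at least $e^{-\Lambda(1/r)}$. None of these bounds depends on $\varphi$, so by Wald's identity $\mathrm EN$ is bounded over $\mathcal F_u$. This completes the proof of Theorem 5.1. ∎

## 6. Sampling with evaluations of the Lévy density

### 6.1. Main result

Fix a continuous, strictly positive Lévy density $\lambda$ with $\int\lambda=\infty$. Let $\mathcal G_\lambda$ be the class of Borel functions $\varphi$ with $0\le\varphi\le\lambda$ and $\int\varphi=\infty$.

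In round $i$, a *sampler of type C* receives $Y_i\sim\mathrm{ID}(\varphi)$. It then chooses a point $t_i>0$, as a Borel function of $\xi$ and all it has received, and is told $\varphi(t_i)$. The sampler may depend on $\lambda$. The other definitions are as in Section 2.2.

Such a sampler can generate jumps itself. Choose a weight with $\int u\lambda=1$, draw $T$ from $u\lambda$, and replace it by $\infty$ with probability $1-\varphi(T)/\lambda(T)$. Section 5.2 remains valid with these jumps, if infinite values are never kept. In particular, every multiplier $w=n+O(t)$ is realizable on $\mathcal G_\lambda$.

**Theorem 6.1.** *If a sampler of type C realizes the multiplier $w$ on $\mathcal G_\lambda$, then $\int_0^1|w-n|^3\lambda<\infty$ for some integer $n\ge0$.*

We do not claim that this condition is sufficient, and the exact criterion for type C remains open. The theorem does settle the case of constant multipliers.

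**Corollary 6.1.** *(a) A constant $c\ge0$ is realized on $\mathcal G_\lambda$ by a sampler of type C if and only if $c$ is an integer.*

*(b) No algorithm whose only access to $\varphi$ is through an a.s. finite number of evaluations samples $\mathrm{ID}(\varphi)$ for all $\varphi\in\mathcal G_\lambda$. For any fixed $r>0$, the same holds for $\mathrm{ID}(\varphi)$ conditioned on $(0,r]$.*

*Proof.* Part (a) follows from $\int_0^1\lambda=\infty$. An algorithm for $\mathrm{ID}(\varphi)$ as in (b), applied to $\varphi/2$, would realize the constant $1/2$. An algorithm for the conditional law could supply step 1 of Algorithm 5.1. Adding the jumps above $r$, obtained by thinning, would then give an algorithm for $\mathrm{ID}(\varphi)$. ∎

### 6.2. Proof of Theorem 6.1

The narrow spikes of Section 3 are now excluded by the envelope, and evaluations would detect them. Instead, we delete parts of $\lambda$ periodically. With probability bounded below, all the numbers in a run lie near a common fine lattice, and the sampler sees no deletion. We arrange the small jumps so that the target law avoids that lattice.

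Write $\langle\theta\rangle\in(-\frac12,\frac12]$ for the residue of $\theta$ modulo $1$. Assume throughout that $\int_0^1|w-n|^3\lambda=\infty$ for every integer $n\ge0$.

**Lemma 6.1.** *For all $\varepsilon,\rho\in(0,1)$ there are $\delta\in(0,\varepsilon)$ and a Borel function $\gamma:(\delta,\varepsilon)\to(-\frac12,\frac12)$ with finitely many values such that, with $\sigma=\gamma|\gamma|/2$ and integrals over $(\delta,\varepsilon)$,*
$$\Big|\Big\langle\int\sigma\lambda\Big\rangle\Big|<\rho,\qquad\Big|\Big\langle\int\sigma w\lambda\Big\rangle\Big|>\frac14,\qquad\int|\gamma|^3\lambda<\rho .$$

*Proof.* The inequalities are stable under uniform approximation, so we may ignore the requirement of finitely many values.

Suppose first that $\int_0^1|w-c|^3\lambda<\infty$ for some real $c$. Then $c\ge0$ and $c$ is not an integer, so $|\langle jc\rangle|\ge1/3$ for some integer $j\ge1$. Let $\gamma$ be the positive constant for which $\int\sigma\lambda=j$. As $\delta\to0$, we have $\gamma\to0$ and $\int|\gamma|^3\lambda=2j\gamma\to0$. By Hölder's inequality,
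$$\Big|\int\sigma w\lambda-jc\Big|\le\frac12\Big(\int|\gamma|^3\lambda\Big)^{2/3}\Big(\int_0^1|w-c|^3\lambda\Big)^{1/3}\to0 .$$

Suppose next that there is no such $c$. Let $c_\delta\in[0,\|w\|]$ minimize $\int_\delta^\varepsilon|w-c|^3\lambda$, and let $d_\delta$ be the minimum. By compactness and Fatou's lemma, $d_\delta\to\infty$ as $\delta\to0$. Take $\gamma=(w-c_\delta)/\sqrt{d_\delta}$. The first order condition for the minimum gives $\int\sigma\lambda=0$. Hence $\int\sigma w\lambda=\int\sigma(w-c_\delta)\lambda=1/2$. Finally, both $\sup|\gamma|$ and $\int|\gamma|^3\lambda=d_\delta^{-1/2}$ tend to $0$. ∎

Suppose a sampler of type C realizes $w$, and run it on $\lambda$. For $k\ge1$ and $R\ge2$, let $S$ be the set of $(\xi,y)\in(0,1)\times[1/R,R]^k$ with the following property: given the samples $y$ and the values of $\lambda$, the sampler stops by round $k$, makes all its queries in $[1/R,R]$, and has output in $[0,R]$.

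Since $\mathrm{ID}(\lambda)$ is absolutely continuous, we can fix $k$ and $R$ so that $S$ has Lebesgue measure $|S|>0$. On $S$, the queries $t_1,\dots,t_k$ and the output $z$ are Borel functions of $(\xi,y)$, where unused queries are set to $1$.

Let $\eta=1/(50R^2)$. Choose $\varepsilon<1/(2R)$ with $\int_0^\varepsilon t\lambda\le1/(20R)$. Let $0<\rho<\eta^2/10$, and take $\delta$ and $\gamma$ from Lemma 6.1. For $\omega>0$, choose $\delta_\omega\in(0,\delta)$ so that $\omega\int_0^{\delta_\omega}t\lambda\to0$ as $\omega\to\infty$. Define
$$\begin{aligned}U_\omega&=\{t\in[1/(2R),R]:|\langle\omega t\rangle|\le2\eta\},\\B_\omega&=(0,\delta_\omega)\cup\{t\in(\delta,\varepsilon):\langle\omega t\rangle\text{ lies between }0\text{ and }\gamma(t)\}.\end{aligned}$$
Then $\varphi_\omega=\lambda\mathbf 1_{U_\omega\cup B_\omega}$ belongs to $\mathcal G_\lambda$. Let $\pi_\omega$ be the probability that the output $Z$ of the run on $\varphi_\omega$ satisfies $Z\le R$ and $|\langle\omega Z\rangle|\le\eta$. We bound $\pi_\omega$ from both sides.

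*The small jumps.* Let $H\sim\mathrm{ID}(\lambda\mathbf 1_{B_\omega})$ and $H'\sim\mathrm{ID}(w\lambda\mathbf 1_{B_\omega})$. Modulo $1$, $\omega H$ equals the sum of $\langle\omega t\rangle$ over the jumps $t$ of $H$. Recall that $\int F(\omega t)g(t)\,dt\to\int_0^1F\cdot\int g$ for $F$ bounded with period $1$ and $g$ integrable. Applying this on each level set of $\gamma$, we find that the mean and variance of that sum satisfy
$$\int_{B_\omega}\langle\omega t\rangle\lambda\to\int\sigma\lambda,\qquad\int_{B_\omega}\langle\omega t\rangle^2\lambda\to\frac13\int|\gamma|^3\lambda .$$
The interval $(0,\delta_\omega)$ contributes nothing in the limit, since $|\langle\omega t\rangle|\le\omega t$. The same limits hold for $H'$, with $w\lambda$ in place of $\lambda$. By Lemma 6.1 and Chebyshev's inequality,
$$\limsup_{\omega\to\infty}\mathrm P\{|\langle\omega H\rangle|>\eta\}\le\frac{2\rho}{\eta^2}<\frac15,\qquad\limsup_{\omega\to\infty}\mathrm P\Big\{|\langle\omega H'\rangle|\le\frac1{10}\Big\}\le15\|w\|\rho.\tag{6.1}$$

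*Upper bound.* The output has law $\mathrm{ID}(w\varphi_\omega)$, which is the law of $H'$ plus a sum of jumps in $U_\omega$. If the total is at most $R$, there are at most $2R^2$ such jumps. If in addition $\omega$ times the total is within $\eta$ of an integer, then $|\langle\omega H'\rangle|\le\eta+4R^2\eta\le1/10$. Hence
$$\limsup_{\omega\to\infty}\pi_\omega\le15\|w\|\rho.\tag{6.2}$$

*Lower bound.* Markov's inequality gives $\mathrm P\{H>1/(2R)\}\le1/10$. By (6.1), for large $\omega$ the event $\{H\le1/(2R),\ |\langle\omega H\rangle|\le\eta\}$ has probability at least $1/2$. On this event, $y-H\in U_\omega$ for every $y\in[1/R,R]$ with $|\langle\omega y\rangle|\le\eta$. By considering the case of exactly one jump in $U_\omega$, we see that the density of $\mathrm{ID}(\varphi_\omega)$ at a.e. such $y$ is at least
$$\beta=\frac12\exp\Big(-\int_{1/(2R)}^R\lambda\Big)\min_{[1/(2R),R]}\lambda>0 .$$

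Let $S_\omega$ be the subset of $S$ on which $|\langle\omega v\rangle|\le\eta$ for each of the $2k+1$ numbers $v=y_1,\dots,y_k,t_1,\dots,t_k,z$. On $S_\omega$ all queries lie in $U_\omega$, where $\varphi_\omega=\lambda$. The runs on $\varphi_\omega$ and on $\lambda$ therefore coincide there, and $\pi_\omega\ge\beta^k|S_\omega|$ for large $\omega$.

The function $\Delta(\theta)=(1-|\langle\theta\rangle|/\eta)_+$ has nonnegative summable Fourier coefficients $\widehat\Delta_l$, with $\widehat\Delta_0=\eta$. So, for every $v\in\mathbb R^{2k+1}$,
$$\lim_{\Omega\to\infty}\frac1\Omega\int_0^\Omega\prod_i\Delta(\omega v_i)\,d\omega=\sum_{l\in\mathbb Z^{2k+1}:\ l\cdot v=0}\ \prod_i\widehat\Delta_{l_i}\ge\eta^{2k+1}.$$
Integrating over $S$ and using bounded convergence, we get $\limsup_\omega|S_\omega|\ge\eta^{2k+1}|S|$. With (6.2), this yields
$$\beta^k\eta^{2k+1}|S|\le15\|w\|\rho .$$
The left side is positive and does not depend on $\rho$. Letting $\rho\to0$ gives a contradiction. ∎

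## 7. Integer-valued laws

The negative results above use the freedom to place jumps at generic or finely tuned positions. On a known lattice this freedom is absent, and the generator alone suffices, for example, for every convolution root.

We use the following case of [13, Theorem 3.2]. If $F:[0,1]^d\to(0,1)$ is continuous, there is an algorithm which, for every $s\in[0,1]^d$, produces a coin of bias $F(s)$ from a.s. finitely many tosses of coins with unknown biases $s_1,\dots,s_d$.

**Proposition 7.1.** *Let $w$ be a bounded, strictly positive function on $\{1,2,\dots\}$. There is a sampler which, for every finite measure $\nu$ on $\{1,2,\dots\}$, turns a.s. finitely many independent samples of $\mathrm{ID}(\nu)$ into a sample of $\mathrm{ID}(w\nu)$, without knowing $\nu$.*

*Proof.* By adding independent outputs, we may assume $w\le1$. Define $a_k$ and $a_k^w$ by
$$\sum_ka_kz^k=\exp\sum_j\nu_jz^j,\qquad\sum_ka_k^wz^k=\exp\sum_jw_j\nu_jz^j .$$
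These sequences are proportional to the mass functions of $\mathrm{ID}(\nu)$ and $\mathrm{ID}(w\nu)$. It therefore suffices to accept an observed sample $k$ with probability $\theta_k=a_k^w/(2a_k)$. We have $\theta_0=1/2$, so the rejection loop stops a.s. For $k\ge1$ with $a_k>0$, we have $\delta_k\le\theta_k\le1/2$, where $\delta_k=\frac12\min_{j\le k}w_j^k>0$.

For a partition $\pi=(\pi_1,\dots,\pi_l)$ of the integer $k$, put $a^\pi=\prod_ia_{\pi_i}$. Taking the formal logarithm of the first series and substituting it in the second gives $a_k^w=\sum_\pi\alpha_\pi a^\pi$, where the real coefficients $\alpha_\pi$ depend only on $w$. As polynomials in the $\nu_j$, every monomial of $a^\pi$ occurs in $a_k$ with a positive coefficient. Hence $a^\pi\le C_ka_k$, with $C_k$ depending only on $k$.

Suppose $k$ has been observed, so that $a_k>0$. For $\pi$ with $l\ge2$ parts, draw batches of $l$ fresh samples until a batch equals $(\pi_1,\dots,\pi_l)$ or $(k,0,\dots,0)$. The first outcome has probability
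$$s_\pi=\frac{a^\pi}{a^\pi+a_k}\le\frac{C_k}{1+C_k}.$$
So we can toss coins with biases $s_\pi$. In terms of these biases,
$$2\theta_k=\alpha_{(k)}+\sum_{\pi\ne(k)}\alpha_\pi\frac{s_\pi}{1-s_\pi}.$$
Truncating each argument at $C_k/(1+C_k)$ and the value to $[\delta_k,1/2]$ expresses $\theta_k$ as a known continuous function on the whole cube, with values in $(0,1)$. The cited theorem supplies the required coin. ∎

## References

[1] Buchstaber, V. M. and Rees, E. G. (2002). The Gelfand map and symmetric products. *Selecta Math. (N.S.)* **8**, 523–535.

[2] Chi, Z. (2012). On exact sampling of nonnegative infinitely divisible random variables. *Adv. Appl. Probab.* **44**, 842–873.

[3] Chi, Z. (2016). On exact sampling of the first passage event of a Lévy process with infinite Lévy measure and bounded variation. *Stochastic Process. Appl.* **126**, 1124–1144.

[4] Dassios, A., Lim, J. W., and Qu, Y. (2020). Exact simulation of a truncated Lévy subordinator. *ACM Trans. Model. Comput. Simul.* **30**, 3.

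[5] Devroye, L. (2009). Random variate generation for exponentially and polynomially tilted stable distributions. *ACM Trans. Model. Comput. Simul.* **19**, 4.

[6] Dharamshi, A., Neufeld, A., Motwani, K., Gao, L. L., Witten, D., and Bien, J. (2023). Generalized data thinning using sufficient statistics. arXiv:2303.12931.

[7] González Cázares, J. I., Lin, F., and Mijatović, A. (2023). Fast exact simulation of the first-passage event of a subordinator. arXiv:2306.06927.

[8] Grabchak, M. (2019). Rejection sampling for tempered Lévy processes. *Stat. Comput.* **29**, 549–558.

[9] Hofert, M. (2011). Sampling exponentially tilted stable distributions. *ACM Trans. Model. Comput. Simul.* **22**, 1.

[10] Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* **4**, 213–219.

[11] Kingman, J. F. C. (1978). The representation of partition structures. *J. London Math. Soc. (2)* **18**, 374–380.

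[12] Last, G. and Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge University Press, Cambridge.

[13] Paes Leme, R. and Schneider, J. (2022). Multiparameter Bernoulli factories. arXiv:2202.07216.

[14] Perman, M., Pitman, J., and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* **92**, 21–39.

[15] Sato, K. (1999). *Lévy processes and infinitely divisible distributions*. Cambridge University Press, Cambridge.

[16] Yan, X., Liu, K., Chen, Z., Kawaguchi, K., and Lee, C. H. Exact probability powering from samples alone at the collision scale. arXiv:2612.47133.
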